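# Complexity of the Sentential Entropy for Ambiguous Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entropy of the derivations of a probabilistic context-free grammar is obtained by solving a linear system. If the grammar is ambiguous, its Kullback-Leibler divergence from a finite automaton depends instead on the entropy of its sentences. We ask when this entropy is finite and how hard it is to approximate. We decide finiteness in polynomial time and show that finite values are computable. We then prove that approximation is PSPACE-hard, even with an exponentially large additive error. The same holds for the divergence from a fixed one-state automaton. The bound is tight when ambiguity is confined to node labels. For acyclic grammars in Chomsky normal form, which include the hard instances, the order of magnitude of the entropy can nevertheless be found in polynomial time.

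*Key words:* Probabilistic Context-Free Grammars, Ambiguity, Language Entropy, Kullback-Leibler Divergence, Polynomial Space

## 1 Introduction

Probabilistic context-free grammars serve as models of sentences in natural language processing and of sequences in computational biology. The entropy of such a model measures how well its strings can be compressed or predicted. It is also the baseline for judging a simpler model. If the grammar is replaced by a probabilistic finite automaton, the resulting loss is the Kullback-Leibler (KL) divergence, which equals the cross-entropy of the two models minus the entropy of the grammar.

A grammar has two entropies, one for derivations and one for sentences. The derivational entropy has a classical closed form [12,22], but it is the sentential entropy that enters the KL divergence. The two coincide for non-ambiguous grammars. Nederhof and Satta [20] use this fact to approximate in polynomial time the divergence between a linear, non-ambiguous grammar and a deterministic automaton. For ambiguous grammars they argue that no closed form for the sentential entropy should be expected, as its comparison with the derivational entropy would decide ambiguity. That argument concerns exact values. It leaves open when the sentential entropy is finite, and what it costs to approximate it. We know of no earlier treatment of these questions.

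Related work is mostly concerned with distances. Exact computation of several distances between two grammars is impossible [10], and the complexity of their approximation is raised there as an open problem. For two automata, the $L_1$ distance is NP-hard to compute [17], and its approximation to a given number of bits is #P-hard and possible in polynomial space [13]. The KL divergence of two automata is PSPACE-hard to compute [8], but this rests on deciding whether the value is finite when the second automaton is nondeterministic. It has no bearing on entropy or on deterministic target automata. On the positive side, the two entropies of an automaton of low ambiguity are close to each other [1].

Our main result is that approximation of the sentential entropy is PSPACE-hard, even for acyclic grammars and an additive error exponential in the size of the grammar. The hardness carries over to the KL divergence from one fixed automaton with a single state. The usual reductions for ambiguous grammars encode a long computation as one string. Such a string has a doubly exponentially small probability, and so has no noticeable effect on the entropy. Our reduction assembles the computation in stages, and after each stage restores the probability of the correctly assembled parts, although the grammar never tests which parts these are.

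We prove a matching upper bound for grammars in which each sentence determines the shape of its derivation trees. For arbitrary grammars of finite derivational entropy, we obtain the same space bound with the help of a long random string. We also give two polynomial time algorithms. The first decides finiteness of the sentential entropy for all grammars. The second estimates it within a polynomial factor, up to one additional bit, for acyclic grammars in Chomsky normal form.

Section 2 fixes notation and provides a truncation estimate. Section 3 deals with finiteness and computability. Section 4 develops the operation that restores probabilities, and Section 5 applies it to prove the lower bound. The space bounds are derived in Section 6 and the polynomial factor approximation in Section 7. Section 8 lists the cases that remain open.

## 2 Preliminaries

Our terminology is that of [20]. A *probabilistic context-free grammar* (PCFG) $\mathcal{G}=(\Sigma,N,S,R,p_G)$ has rational rule probabilities, written as fractions in binary. Its size $\|\mathcal{G}\|$ counts the symbols and the bits in its rules, and $\rho\geq 1$ is a bound on the length of its right-hand sides. The set of terminal strings derived from $A\in N$ is $L(A)$.

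All PCFGs are assumed to be proper, consistent and reduced. That is, the probabilities of the rules for each nonterminal sum to 1, derivations terminate with probability 1, and each nonterminal occurs in some complete derivation. A *probabilistic finite automaton* (PFA) $\mathcal{M}$ is also assumed to be proper and consistent, and its distribution is written $p_M$.

Let $D$ be the random derivation tree of $\mathcal{G}$, let $|D|$ be its number of rule occurrences, and let $W$ be its yield. Logarithms are in base 2, and we use standard properties of the entropy $H$ from [9]. The *derivational entropy* is $H_d(p_G)=H(D)$ and the *sentential entropy* is $H_s(p_G)=H(W)$. If the *cross-entropy* $H(p_G\,\|\,p_M)=E\log(1/p_M(W))$ is finite, then

$$KL(p_G\,\|\,p_M)=H(p_G\,\|\,p_M)-H_s(p_G). \tag{1}$$

To approximate a quantity *to $b$ bits* is to compute it with additive error at most $2^{-b}$. An approximation problem is *PSPACE-hard* if every problem in PSPACE can be solved in polynomial time with a subroutine for it.

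The *skeleton* of a derivation tree is obtained by erasing its nonterminal labels. A PCFG has *unique skeletons* if trees with the same yield have the same skeleton. Examples are non-ambiguous PCFGs, PFAs written as right-linear grammars, and grammars with latent annotations [18], viewed as generators of bracketed strings.

A PCFG is *layered* if each nonterminal has a *height* such that the rules at height 0 have the form $A\to a$, and the rules at height $h>0$ have the form $A\to BC$ with $B$ and $C$ of height $h-1$. Such a grammar is acyclic, is in Chomsky normal form, and has unique skeletons. A nonterminal of height $h$ derives only strings of length $2^h$.

The *momentum matrix* $M$ has as its entry $M(A,B)$ the expected number of occurrences of $B$ in the right-hand side of a random rule for $A$. A *component* is a strongly connected component of the graph of $M$. A component and its members are *critical* if the associated diagonal block of $M$ has spectral radius at least 1. This can be tested in polynomial time, since a non-negative matrix $X$ has spectral radius below 1 exactly when $I-X$ has a non-negative inverse. A PCFG without critical components is *subcritical*.

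For a subcritical PCFG, the expected sizes of the trees derived from the nonterminals form the vector $(I-M)^{-1}\mathbf{1}$. Its largest entry $\beta$ has polynomially many bits. The size of a tree is one plus the sizes of at most $\rho$ subtrees, which are independent given the first rule. Hence the vector $x$ of second moments satisfies $x\leq Mx+(1+\rho\beta)^2\mathbf{1}$. Applying this inequality to trees cut off at increasing depths, we obtain

$$E|D|\leq\beta,\qquad E|D|^2\leq\beta(1+\rho\beta)^2. \tag{2}$$

We will need to discard large trees. Let $Y$ be a function of $D$. A function $\ell(D)\geq 0$ is a *description length* for $Y$ if there is a non-negative function $q$ with $\sum_y q(y)\leq 1$ such that $q(Y)\geq 2^{-\ell(D)}$ always holds. For instance, $|D|\log|R|$ is a description length for every $Y$, as no complete left-most derivation is a prefix of another. With $\varphi(x)=-x\log x$, we define

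$$p_t(y)=\Pr[Y=y,\ |D|\leq t],\qquad H_t(Y)=\sum_y\varphi(p_t(y)). \tag{3}$$

**Lemma 1** *Let $\ell$ be a description length for $Y$ with $E\,\ell(D)^2\leq\sigma^2$, and let $\tau=\Pr[|D|>t]$. Then $H(Y)$ is finite and $|H(Y)-H_t(Y)|\leq(\sigma+2)\sqrt{\tau}$.*

*Proof.* Let $r(y)=\Pr[Y=y,\ |D|>t]$. We use, in this order, subadditivity of $\varphi$, the log-sum inequality and the Cauchy-Schwarz inequality:

$$H(Y)-H_t(Y)\leq\sum_y\varphi(r(y))\leq\sum_y r(y)\log\frac{1}{q(y)}+\varphi(\tau)\leq\sigma\sqrt{\tau}+2\sqrt{\tau}.$$

The derivative of $\varphi$ is at least $-2$ on $(0,1]$, so also $H(Y)-H_t(Y)\geq-2\tau$. ∎

## 3 Finiteness of the sentential entropy

Both entropies are finite for subcritical grammars, and in particular for grammars estimated from a corpus [7]. In general they behave differently. Consider the rules $S\to SS$ and $S\to a$, each with probability $1/2$. The derivational entropy is infinite. However, $a^j$ has probability $\Theta(j^{-3/2})$, so the sentential entropy is finite. If we replace $S\to a$ by $S\to a$ and $S\to b$, each with probability $1/4$, then both entropies are infinite.

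A language is *thin* if it contains at most one string of each length. We show that this property accounts for the difference.

**Lemma 2** *If $L(A)$ is not thin for some critical nonterminal $A$, then $H_s(p_G)=\infty$.*

*Proof.* Fix trees $d$ and $d'$ with root $A$ whose yields are distinct and equally long. Neither tree is a proper subtree of itself or of the other. Hence their occurrences as complete subtrees of $D$, which we call *sites*, are disjoint. For the same reason, exchanging $d$ and $d'$ at some sites does not create or destroy any site.

Let $D^\circ$ be $D$ with the contents of its sites removed. Given $D^\circ$, the sites are filled independently with $d$ or $d'$, in proportion to the probabilities $p_G(d)$ and $p_G(d')$. Let $h>0$ be the entropy of one such choice. Since the two yields are equally long, all choices can be read off $W$ and $D^\circ$. Therefore

$$H(W)\geq H(W\mid D^\circ)=h\cdot\big(p_G(d)+p_G(d')\big)\cdot\sum_{j\geq 0}M^j(S,A),$$

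where the sum is the expected number of nodes labeled $A$. It diverges, because $A$ is reachable from $S$ and belongs to an irreducible block of spectral radius at least 1. ∎

For the converse we need an effective bound on the length $L_A$ of a random string derived from $A$. For $z\in[0,1]$, let $g_A(z)=E\,z^{L_A}$. These values are the partition function of the grammar in which each terminal has the additional weight $z$. They form the least non-negative solution of a polynomial system; see [20, Section 4]. Thus $g_A$ is defined by a first-order formula over the reals that can be constructed from $\mathcal{G}$.

Furthermore, $g_A$ is continuous and $g_A(1)=1$. The Łojasiewicz inequality [5, Section 2.6] then provides an integer $k$ with $(1-g_A(z))^k\leq k(1-z)$ for all $z\in[0,1]$. We can find $k$ by trying successive integers, as the theory of the reals is decidable. Substituting $z=1-1/j$ and using $(1-1/j)^j\leq 1/2$, we obtain

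$$\Pr[L_A\geq j]\leq 2\,\big(1-g_A(1-1/j)\big)\leq 2\,(k/j)^{1/k}. \tag{4}$$

This yields a computable finite bound on $E\log^2(L_A+2)$.

**Lemma 3** *If $L(A)$ is thin for every critical nonterminal $A$, then $H_s(p_G)$ is finite and can be approximated to any given number of bits.*

*Proof.* Let $D'$ be the top part of $D$ in which critical nonterminals are left unexpanded. Let $L_1,\ldots,L_j$ be the lengths of the yields below its unexpanded nodes, where $j\leq 1+\rho|D'|$. By thinness, $D'$ and these lengths determine $W$. Since $\sum_{i\geq 0}(i+2)^{-2}\leq 1$, a description length for $W$ is

$$\ell(D)=|D'|\log|R|+\sum_{i=1}^{j}2\log(L_i+2).$$

By (4) and Minkowski's inequality, $E[\ell(D)^2\mid D']\leq c\,(1+|D'|)^2$ for a computable number $c$. The tree $D'$ is generated by a subcritical grammar, namely $\mathcal{G}$ with its critical nonterminals treated as terminals. Hence (2) gives a computable bound on $E\,\ell(D)^2$.

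Lemma 1 now applies. For each $t$, the probability $\tau$ can be computed exactly and $H_t(W)$ is a finite sum. Since $\tau$ tends to 0, it suffices to increase $t$ until the error bound is small enough. ∎

It remains to test the condition. A critical component has a rule with at least two occurrences of its members in the right-hand side. Otherwise all row sums of its block would be at most 1, and one of them would be smaller than 1 because derivations terminate. The spectral radius of this irreducible block would then be below 1. It follows that each critical nonterminal $A$ has a derivation

$$A\Rightarrow^* w_1Aw_2Aw_3,\qquad w_1,w_2,w_3\in\Sigma^*. \tag{5}$$

If $L(A)$ is not thin, repeated use of (5) gives $2^j$ distinct strings of length $\mathcal{O}(j)$, for every $j$. Thus $L(A)$ is thin exactly when its number of strings of each length is polynomially bounded in that length. The latter property is decidable in polynomial time for context-free grammars [11]. We have proved the following.

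**Theorem 4** *The sentential entropy of a PCFG is finite if and only if every critical nonterminal generates a thin language. This can be decided in polynomial time. If the entropy is finite, it can be effectively approximated to any number of bits.*

## 4 Masking

In this section we hide a few samples from a distribution $r$ among many samples from a distribution $q$, which we call the *mask*. The part of $r$ that is bounded by a multiple of $q$ becomes almost invisible, whereas any part outside the support of $q$ is amplified. The first effect is known in covert communication as the square root law [2,4]. We need an estimate that accounts for both effects and for an error term, so that it can be applied repeatedly.

For real-valued functions $p$ and $q$ on strings, we write

$$(pq)(w)=\sum_{w=xy}p(x)\,q(y),\qquad \|p\|_1=\sum_w|p(w)|.$$

The $T$-fold product of $p$ with itself is $p^T$, and inequalities between functions are point-wise. We have $\|pq\|_1\leq\|p\|_1\|q\|_1$. For distributions, this implies $\|p^T-q^T\|_1\leq T\|p-q\|_1$. All functions in the next lemma, other than $e'$, are defined on strings of one common length.

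**Lemma 5** *Let $q$ and $r$ be distributions, and let $r=u+v+e$, where $|u|\leq cq$ for some $c\geq 1$, $v\geq 0$, and $\bar v=\|v\|_1\leq 1$. For $0<\delta\leq 1/(4c)$ and $T\geq 1$, we have*

$$\big((1-\delta)q+\delta r\big)^T=(1-T\delta\bar v)\,q^T+\delta\sum_{i=1}^{T}q^{i-1}\,v\,q^{T-i}+e', \tag{6}$$

*where*

$$\|e'\|_1\leq 2T\delta\|e\|_1+5c\delta\sqrt{T}+2(T\delta\bar v)^2. \tag{7}$$

*Proof.* Let $\bar u=\sum_w u(w)$, so that $|\bar u|\leq c$, and define

$$q'=q+\frac{\delta\,(u-\bar uq)}{1-\delta\bar v}.$$

Then $|q'-q|\leq 3c\delta q$, and $q'$ is a distribution. We compare the three distributions

$$p_0=(1-\delta)q+\delta r,\qquad p_1=(1-\delta\bar v)q'+\delta v,\qquad p_2=(1-\delta\bar v)q+\delta v.$$

First, $p_0-p_1=\delta\,(e-(1-\bar u-\bar v)q)$, and $1-\bar u-\bar v=\sum_w e(w)$. Hence $\|p_0^T-p_1^T\|_1\leq 2T\delta\|e\|_1$.

Second, the KL divergence of $q'$ from $q$, in natural units, is at most $\sum_w(q'(w)-q(w))^2/q(w)\leq 9c^2\delta^2$. The divergence is additive over independent samples, so Pinsker's inequality gives

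$$\|q'^{\,j}-q^j\|_1\leq\sqrt{18jc^2\delta^2}\leq 5c\delta\sqrt{T}\qquad(j\leq T).$$

Both $p_1^T$ and $p_2^T$ first select, with the same probabilities, a set of positions to be filled from $v/\bar v$. They then fill the other positions from $q'$ and from $q$, respectively. Therefore $\|p_1^T-p_2^T\|_1\leq 5c\delta\sqrt{T}$.

Third, let $\Delta=p_2-q=\delta(v-\bar vq)$. We have

$$p_2^T=q^T+\sum_{i=1}^T q^{i-1}\,\Delta\,p_2^{T-i}.$$

Replacing each $p_2^{T-i}$ by $q^{T-i}$ produces the first two terms on the right of (6). The change has norm at most $\sum_i(T-i)\|\Delta\|_1^2\leq 2(T\delta\bar v)^2$. ∎

The left-hand side of (6) is cheap to generate in a layered PCFG. A product of two distributions generated at the same height takes one new rule. If $T$ is a power of two, a $T$-th power takes $\log T$ new rules. A rational mixture of distributions generated at the same height takes one new nonterminal, which collects the top rules of the mixed nonterminals with rescaled probabilities.

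## 5 Hardness of approximation

We reduce from the following problem. The input consists of a power of two $m\geq 8$, two strings $x^*,y^*\in\{0,1\}^m$, and a map $F$ from $\{0,1\}^m$ to itself. Each output bit of $F$ is given by a table and depends on at most $c_0$ input bits. The question is whether $2^m$ applications of $F$ take $x^*$ to $y^*$.

This problem is PSPACE-hard for some constant $c_0$. Take a deterministic machine for a PSPACE-complete language that accepts by entering a unique configuration and staying there. Encode each tape cell, together with the state if the head is present, by a constant number of bits. Let $F$ be the local transition rule, extended arbitrarily to ill-formed neighborhoods.

Let $J=2^m$. For $0\leq k\leq m$, let $\Gamma_k$ be the set of the $J$ pairs $(x,y)$ such that $2^k$ applications of $F$ take $x$ to $y$. Two pairs $(x,y)$ and $(x',y')$ *match* if $y=x'$. As in Savitch's construction [21], we obtain $\Gamma_{k+1}$ by joining matching pairs from $\Gamma_k$. Because $F$ is a function, each $z\in\Gamma_{k+1}$ arises in exactly one way. We write $z^-$ and $z^+$ for its first and second halves in $\Gamma_k$.

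A *literal* is one of the $4m$ statements $x_i=a$ or $y_i=a$ about a pair $(x,y)$, where $a\in\{0,1\}$. We write $z\models\lambda$ if the pair $z$ satisfies the literal $\lambda$. We fix the parameters

$$\eta=J^{-3m-3},\qquad\delta=\eta^5,\qquad T=2\eta^{-6},\qquad\theta_k=J^{3k}\eta. \tag{8}$$

Note that $\theta_k\leq J^{-3}$ for $k\leq m$.

An *encoding* of $\Gamma_k$ consists of a distribution $\nu$, a distribution $p_\lambda$ for each literal $\lambda$, and a distribution $\mu_z$ and a set $C_z$ for each $z\in\Gamma_k$. All of these concern binary strings of one common length, and they must satisfy two conditions.

(i) The sets $C_z$ are pairwise disjoint, $\mu_z(C_z)=1$ and $\nu(C_z)=0$. Furthermore, $p_\lambda(C_z)=0$ whenever $z\not\models\lambda$.

(ii) With $s_\lambda=\eta\sum_{z\in\Gamma_k,\,z\models\lambda}\mu_z$ and $a_\lambda=1-\|s_\lambda\|_1$, we have

$$p_\lambda=a_\lambda\nu+s_\lambda+e_\lambda,\qquad\|e_\lambda\|_1\leq\theta_k\eta. \tag{9}$$

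Informally, a string in $C_z$ is a witness for $z\in\Gamma_k$, and $\nu$ produces noise without witnesses. The distribution $p_\lambda$ mostly produces the same noise. For each $z$ that satisfies $\lambda$, it produces a witness with probability close to $\eta$. The grammar will generate only $\nu$ and the distributions $p_\lambda$. The exponentially many $\mu_z$ and $C_z$ belong to the analysis.

For $k=0$, let $\nu$ be concentrated on $0^{2m}$. For $z=(x,F(x))$, let $C_z=\{1^mx\}$, which determines $\mu_z$. We define $p_\lambda$ by (9) with $e_\lambda=0$. The strings $x$ with $(x,F(x))\models\lambda$ form a disjoint union of at most $2^{c_0}$ subcubes. Thus $p_\lambda$ is a mixture of a constant number of distributions with independent symbols, and is generated by a layered PCFG of polynomial size.

Now assume an encoding of $\Gamma_k$, with $k<m$. Let $p_*$ be the average of $p_{x_1=0}$ and $p_{x_1=1}$. It has a decomposition as in (9), with $s_*=(\eta/2)\sum_z\mu_z$. We define

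$$r_\lambda=\begin{cases}p_\lambda\,p_*,&\text{if }\lambda\text{ concerns }x;\\ p_*\,p_\lambda,&\text{if }\lambda\text{ concerns }y.\end{cases} \tag{10}$$

A sample from $r_\lambda$ occasionally consists of witnesses for two matching pairs. We hide the other outcomes behind a mask $q$, defined as the uniform mixture of the following $10m+1$ distributions.

- The products $p_{y_i=a}\,p_{x_i=1-a}$, for all $i$ and $a$. These cover witnesses for pairs that do not match.
- The products $\nu\,p_\lambda$ and $p_\lambda\,\nu$, for all $\lambda$, and the product $\nu\nu$. These cover outcomes in which a witness is missing.

The distributions for the next stage are

$$\nu'=q^T,\qquad p'_\lambda=\big((1-\delta)q+\delta r_\lambda\big)^T,\qquad\mu'_z=\frac1T\sum_{i=1}^Tq^{i-1}\,\mu_{z^-}\mu_{z^+}\,q^{T-i}. \tag{11}$$

Their strings consist of $T$ blocks. We say that a block *proves* $z\in\Gamma_{k+1}$ if it lies in $C_{z^-}C_{z^+}$. A block proves at most one pair. Let $C'_z$ be the set of strings in which one block proves $z$ and no other block proves any pair.

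**Lemma 6** *The distributions in (11) and the sets $C'_z$ form an encoding of $\Gamma_{k+1}$.*

*Proof.* We start with condition (i). A block drawn from $q$ never proves a pair. For the products containing $\nu$ this is immediate. For $p_{y_i=a}\,p_{x_i=1-a}$ it holds because $z^-$ and $z^+$ match, so that one of them violates the respective literal. Hence $\nu'(C'_z)=0$ and $\mu'_z(C'_z)=1$.

A pair $z$ shares its first string with $z^-$ and its second string with $z^+$. By (10), a block drawn from $r_\lambda$ therefore never proves a pair $z$ that violates $\lambda$, and $p'_\lambda(C'_z)=0$ for such $z$. The sets $C'_z$ are disjoint by definition.

For condition (ii) we assume that $\lambda$ concerns $x$, the other case being symmetric. Let $\theta=\theta_k$ and $c_1=10m+1$, so that $c_1q$ is the sum of all distributions in the mask. From (9) we have

$$r_\lambda=u_1+(s_\lambda+e_\lambda)(s_*+e_*),\qquad u_1=a_\lambda\,\nu p_*+a_*\,p_\lambda\nu-a_\lambda a_*\,\nu\nu.$$

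Since $a_\lambda$ and $a_*$ lie in $[0,1]$, we have $|u_1|\leq c_1q$. The norms of $s_\lambda$ and $s_*$ are at most $J\eta$, so

$$\|(s_\lambda+e_\lambda)(s_*+e_*)-s_\lambda s_*\|_1\leq 3J\theta\eta^2. \tag{12}$$

We split $s_\lambda s_*$ as $v+g$, where $v$ collects the matching pairs and $g$ the others. Thus

$$v=\frac{\eta^2}{2}\sum_{z\in\Gamma_{k+1},\,z\models\lambda}\mu_{z^-}\mu_{z^+},\qquad 0\leq g\leq\sum_{i,a}s_{y_i=a}\,s_{x_i=1-a}.$$

For each literal $\kappa$, let $\tilde s_\kappa=\min(s_\kappa,p_\kappa)$. By (9), $\|s_\kappa-\tilde s_\kappa\|_1\leq\theta\eta$. Replace every $s_\kappa$ by $\tilde s_\kappa$ in the upper bound on $g$. This lowers each of the $2m$ products by a function of norm at most $2J\theta\eta^2$, and the resulting sum is at most $c_1q$. Consequently $u_2=\min(g,c_1q)$ satisfies

$$\|g-u_2\|_1\leq 4mJ\theta\eta^2. \tag{13}$$

With $u=u_1+u_2$, relations (12) and (13) give

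$$r_\lambda=u+v+e,\qquad|u|\leq 21m\,q,\qquad\|e\|_1\leq 7mJ\theta\eta^2.$$

We apply Lemma 5. By (8), $T\delta=2/\eta$ and $\delta\sqrt T=\sqrt2\,\eta^2$. The second term on the right of (6) is then exactly $s'_\lambda=\eta\sum_{z\models\lambda}\mu'_z$, and the first is $(1-\|s'_\lambda\|_1)\,\nu'$. Since $m\geq 8$, we have $28m\leq J$ and $150m\leq J^2$. By (7), the error has norm at most

$$28mJ\theta\eta+150m\eta^2+2J^2\eta^2\leq(J^2\theta+3J^2\eta)\,\eta\leq 4J^2\theta\eta\leq\theta_{k+1}\eta.\qquad∎$$

The probability of a witness is thus $\eta$ at every stage, instead of being squared. Each stage adds $\mathcal{O}(m)$ mixtures and $\mathcal{O}(m\log T)$ doubling rules, and $\log T=\mathcal{O}(m^2)$. All rule probabilities have $\mathcal{O}(m^2)$ bits. A layered grammar for an encoding of $\Gamma_m$ can therefore be constructed in polynomial time. One further mask isolates the pair $z^*=(x^*,y^*)$.

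**Lemma 7** *In polynomial time one can construct two layered PCFGs of equal height, with distributions $P$ and $Q$, such that the following holds. If $z^*\notin\Gamma_m$, then $\|P-Q\|_1\leq 0.02$. If $z^*\in\Gamma_m$, then some set of strings has probability at least $0.99$ under $P$ and probability $0$ under $Q$.*

*Proof.* Take the encoding of $\Gamma_m$. Let $q$ be the uniform mixture of $\nu$ and the $2m$ distributions $p_\kappa$ with $z^*\not\models\kappa$. Fix a literal $\lambda$ with $z^*\models\lambda$, let $T'=16\eta^{-6}$, and define

$$P=\big((1-\delta)q+\delta p_\lambda\big)^{T'},\qquad Q=q^{T'}.$$

If $z^*\notin\Gamma_m$, then each pair in $\Gamma_m$ satisfies one of these literals $\kappa$. Hence $s_\lambda\leq\sum_\kappa s_\kappa$, and (9) gives

$$p_\lambda\leq(2m+1)\,q+|e_\lambda|+\sum_\kappa|e_\kappa|.$$

We apply Lemma 5 with $c=3m$, $u=\min(p_\lambda,3mq)$ and $v=0$. Then $\|e\|_1\leq 3m\theta_m\eta$, and

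$$\|P-Q\|_1\leq 96m\theta_m+60m\eta^2\leq 156mJ^{-3}<0.02.$$

If $z^*\in\Gamma_m$, then $q(C_{z^*})=0$ and $p_\lambda(C_{z^*})\geq\eta/2$. The event that some block lies in $C_{z^*}$ has probability 0 under $Q$. Under $P$ it has probability at least $1-\exp(-T'\delta\eta/2)=1-\exp(-8)$. ∎

We pass from distances to entropies by a standard argument; see for instance [23]. Toss a fair coin, and draw a string from $P$ or from $Q$ according to the outcome. The mutual information between the coin and the string is

$$\mathcal{I}=H\big(\tfrac12P+\tfrac12Q\big)-\tfrac12H(P)-\tfrac12H(Q). \tag{14}$$

It is known that $\mathcal{I}\leq\frac12\|P-Q\|_1$ [15], so $\mathcal{I}\leq 0.01$ in the first case of Lemma 7. In the second case the coin can be guessed from the string with error probability below $0.01$, and Fano's inequality gives $\mathcal{I}\geq 0.9$.

Let $\mathcal{U}$ be the PFA with one state that emits each of 0 and 1 with probability $1/4$ and stops with probability $1/2$. We can now state our main result.

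**Theorem 8** *There is a constant $\gamma>0$ such that it is PSPACE-hard to approximate $H_s(p_G)$ with additive error $2^{\gamma\|\mathcal{G}\|}$, for layered PCFGs $\mathcal{G}$ over $\{0,1\}$. The same holds for $KL(p_G\,\|\,p_U)$.*

*Proof.* Construct layered PCFGs for $(\frac12P+\frac12Q)^2$ and for $PQ$, and let $j\geq 4$ be the larger of their sizes. Raise both distributions to the power $2^j$, by adding $j$ rules to each grammar. Entropy is additive over products of distributions on strings of fixed length. By (14), the two sentential entropies now differ by $2^{j+1}\mathcal{I}$.

This difference is at most $0.02\cdot 2^j$ if $z^*\notin\Gamma_m$, and at least $1.8\cdot 2^j$ otherwise. Approximations with error $2^{j-2}$ tell these cases apart. Both grammars have size $\mathcal{O}(j)$, which proves the first statement.

If the start symbol has height $h$, then the cross-entropy with $\mathcal{U}$ is exactly $2^{h+1}+1$. The second statement follows from (1). ∎

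For non-ambiguous layered grammars, both quantities can be approximated in polynomial time through the derivational entropy. The hardness is therefore due to ambiguity.

The sentences in the reduction are exponentially long, but they need not be long on average. Add a new start symbol that rewrites to the old one with probability $\xi=2^{-h-1}$, and to the empty string otherwise. Then $E|D|\leq 2$, and the sentential entropy becomes $\varphi(\xi)+\varphi(1-\xi)+\xi H_s(p_G)$. Approximation to polynomially many bits, which is the notion used in [20], remains PSPACE-hard for these grammars.

Lemma 7 may also be compared with [3], where a randomized polynomial time approximation scheme is given for the $L_1$ distance between non-negative weighted tree automata on a common, explicitly given tree. Our grammars share one tree as well, but describe it succinctly.

## 6 Approximation in polynomial space

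In this section $\mathcal{G}$ is a subcritical PCFG unless stated otherwise, and $\mathcal{M}$ is a possibly nondeterministic PFA with $L(\mathcal{G})\subseteq L(\mathcal{M})$. The words 'polynomial' and 'exponential' refer to $\|\mathcal{G}\|+\|\mathcal{M}\|+b$, where $b$ is the desired number of bits. We follow the method used for automata in [13], which combines floating-point arithmetic with a theorem of Ladner [14]. The theorem applies to nondeterministic machines that use polynomial space and halt on every computation. It states that the number of accepting computations, which may have exponentially many bits, can be written out by a deterministic machine using polynomial space.

Let $Y$ be the skeleton of $D$. For a skeleton $y$, we write $p(y)$ for its probability, $w_y$ for its yield and $|y|$ for its number of unlabeled nodes. Thus $|Y|=|D|$. Consider the sums

$$\sum_{|y|\leq t}p(y)\log\frac1{p(y)},\qquad\sum_{|y|\leq t}p(y)\log\frac1{p_M(w_y)}. \tag{15}$$

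The first is $H_t(Y)$. By (2), Markov's inequality and Lemma 1, it is within $2^{-b-1}$ of $H(Y)$ for an exponential $t$ that can be computed in polynomial time. For $w\in L(\mathcal{M})$ we have $\log(1/p_M(w))\leq\|\mathcal{M}\|(|w|+2)$. Hence the second sum is within $\|\mathcal{M}\|(\rho+2)\,E|D|^2/t$ of the cross-entropy, and again an exponential $t$ suffices.

**Lemma 9** *For a subcritical PCFG, $H(Y)$ and $H(p_G\,\|\,p_M)$ can be approximated to $b$ bits in polynomial space.*

*Proof.* The *summary* of a skeleton consists of its size, its probability when derived from each grammar symbol, and the product of the transition matrices of $\mathcal{M}$ along its yield. It is computed from the summaries of the children of the root, by additions and multiplications of non-negative numbers.

We round all probabilities down to floating-point numbers with $b'$-bit mantissas. Non-zero values are at least $2^{-K}$ for an exponential $K$, so the exponents have polynomially many bits. Each product uses one value from each child. By induction, the computed values are correct up to a factor $(1-2^{1-b'})^{ct}$, where $c$ is polynomial.

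The logarithms in (15) are at most exponential. For a polynomial $b'$, we can therefore compute the term of $y$ in either sum as a non-negative floating-point number, with error at most $2^{-b-2}p(y)$.

Skeletons may have exponential depth, so we guess them starting from their largest subtrees. A procedure with parameter $t$ first guesses a node without children. It then repeatedly either returns the current summary or, if the current size is below $t$, adds a parent. To add a parent, it guesses the number of children and the position of the current tree among them. It obtains the other children by recursive calls with parameter $\lfloor t/2\rfloor$. It rejects unless the new size is at most $t$ and the current tree is the left-most child of maximal size.

Each skeleton with $|y|\leq t$ results from exactly one computation. Only summaries are stored, and the recursion has depth $\mathcal{O}(\log t)$, so the space is polynomial.

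For a suitable exponential $K'$, each computed term multiplied by $2^{K'}$ is an integer $i\cdot 2^j$, where $i$ and $j$ are natural numbers with polynomially many bits. The machine finishes by branching into that many accepting computations: it guesses a natural number below $i$, followed by $j$ bits that it does not store. By Ladner's theorem, the sum of all computed terms can be produced in polynomial space, and we keep its leading bits. ∎

If $\mathcal{G}$ has unique skeletons, then $H_s(p_G)=H(Y)$. In this case finiteness of the entropy already implies that $\mathcal{G}$ is subcritical. To see this, let $A$ be critical and apply (5) twice, the second time to either the left or the right occurrence of $A$. Complete all remaining occurrences with one fixed tree. The two results have different skeletons, and hence different yields. These yields are equally long, so Lemma 2 applies. Together with (1) and Theorem 8, this gives the following.

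**Theorem 10** *For PCFGs with unique skeletons and finite sentential entropy, approximation of $H_s(p_G)$ to $b$ bits is possible in polynomial space and is PSPACE-hard. The same holds for $KL(p_G\,\|\,p_M)$, where $\mathcal{M}$ is a PFA with $L(\mathcal{G})\subseteq L(\mathcal{M})$.*

Without unique skeletons, the probability of a sentence is no longer determined by the summary of one skeleton. We can still obtain polynomial space if the machine has a *random tape*. This is an exponentially long string of random bits that may be read repeatedly and does not count as work space. For decision problems, this model defines the class ALMOST-PSPACE [6].

**Theorem 11** *For every subcritical PCFG, $H_s(p_G)$ and $KL(p_G\,\|\,p_M)$ can be approximated to $b$ bits, with probability at least $2/3$, in polynomial space with a random tape.*

*Proof.* By Lemma 9 and (1), only the entropy needs attention. We split rules so that each right-hand side is a single terminal or consists of at most two nonterminals. This preserves the distribution of $W$ and keeps the grammar subcritical.

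Take $p_t$ as in (3), for the variable $W$. Let $X=\log(1/p_t(W))$ if $|D|\leq t$, and $X=0$ otherwise. Then $EX=H_t(W)$ and $0\leq X\leq t\|\mathcal{G}\|$. By Lemma 1 and Chebyshev's inequality, it suffices to average exponentially many independent samples of $X$, for an exponential $t$.

Each sample uses $t$ segments of the random tape. Segment $i$ selects a rule for every nonterminal, and step $i$ of a left-most derivation applies the rule selected for the nonterminal at hand. Segments of polynomial length make the resulting bias in $EX$ smaller than $2^{-b-2}$.

Let $\chi(A,i,j)$ be 1 if a derivation that starts from $A$ at step $i$ ends exactly with step $j$, and 0 otherwise. If segment $i$ selects $A\to BC$, then

$$\chi(A,i,j)=\sum_k\chi(B,i+1,k)\,\chi(C,k+1,j),$$

and the other rules give simpler equations. The same recurrence, with a restriction on the rule used at one specified step, tells whether that step emits a given terminal. The emitted terminals, in order, form $W$. The value $p_t(W)$ is in turn given by the inside recurrence, with an additional index for the number of rules used.

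After clearing denominators, these recurrences are arithmetic circuits over the integers, of size and formal degree polynomial in $t+\|\mathcal{G}\|$. Such circuits can be evaluated in parallel time polylogarithmic in their size and degree [19], and hence in space polylogarithmic in these quantities. Here this amounts to polynomial space. The bits of $W$ and of $p_t(W)$ are recomputed whenever they are needed, and $X$ is obtained from the leading bits of $p_t(W)$. ∎

## 7 Approximation within a polynomial factor

The entropies in Theorem 8 are much larger than the permitted error. We now show that their order of magnitude is easy to find. In this section $\mathcal{G}$ is any acyclic PCFG in Chomsky normal form, with $n$ nonterminals. The derivational entropy is of no use for this purpose. A concatenation of $2^j$ independent choices between $a$ and $aa$ has derivational entropy $2^j$, but sentential entropy $\mathcal{O}(j)$. We must therefore disregard choices whose effects commute.

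We view strings as elements of the free group over $\Sigma$. In this group the centralizer of a non-trivial element is a maximal cyclic subgroup, and distinct maximal cyclic subgroups intersect trivially. We call a coset of such a subgroup a *line*. Left and right translates of lines are lines. Two distinct elements $x$ and $y$ lie on exactly one line, which contains $z$ if and only if $x^{-1}y$ and $x^{-1}z$ commute. For elements given by straight-line programs, this can be tested in polynomial time [16].

Let $p_A$ be the distribution of strings derived from $A$, and let $\omega_A$ be the infimum of $1-p_A(\Lambda)$ over all lines $\Lambda$. Let $n_A\leq 2^n$ be the expected number of nodes labeled $A$ in $D$. It is computed from the momentum matrix.

**Lemma 12** *For each nonterminal $A$, we have $n_A\,\omega_A\leq 2H_s(p_G)+1$.*

*Proof.* The subtrees with root $A$ are disjoint. Condition on the rest of $D$, and group these subtrees into consecutive pairs, leaving at most one unpaired. Condition further on the unordered pair of yields $x,x'$ in each group.

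Let $w$ be the string between the two subtrees of a group. The substrings $xwx'$ and $x'wx$ are equally likely and equally long. If they differ, the group contributes one bit to the conditional entropy of $W$. If they are equal, then $x'w$ commutes with $xw$. Since $xw$ is non-empty, this confines $x'$ to a line determined by $x$ and $w$. Each group thus contributes at least $\omega_A$ on average, and $H_s(p_G)\geq\omega_A(n_A-1)/2$. ∎

Call a non-negative function *spread* if no string carries more than a quarter of its total mass. Sums of spread functions are spread. By cancellation, so is the product of a spread function with any non-negative function of finite mass.

We process the nonterminals bottom-up. For each $A$ we determine a line $\Lambda_A$ and a non-negative function $\nu_A\leq p_A$ supported on $\Lambda_A$. This function is the sum of at most three point masses and a spread part. Of the spread part, only the total mass is stored. To process $A$, we consider

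$$\pi_A=\sum_{A\to a}p_G(A\to a)\,\mathbf{1}_a+\sum_{A\to BC}p_G(A\to BC)\,\nu_B\nu_C, \tag{16}$$

where $\mathbf{1}_a$ is the unit mass at $a$. We have $\pi_A\leq p_A$. Expansion of (16) gives $\mathcal{O}(|R|)$ *pieces* of known mass, each supported on a known set, its *carrier*.

- A terminal rule, or a product of two point masses, is carried by a point.
- A product of a point mass and a spread part is carried by a translate of $\Lambda_B$ or of $\Lambda_C$.
- A product of two spread parts is carried by $\Lambda_B\Lambda_C$. Write $\Lambda_B=x_0Z_1$ and $\Lambda_C=Z_2y_0$, with maximal cyclic subgroups $Z_1$ and $Z_2$. If $Z_1=Z_2$, the carrier is a line. Otherwise the lines $x\Lambda_C$, for $x\in\Lambda_B$, are pairwise distinct.

If the carrier of a piece is not contained in a line $\Lambda$, then at least half of its mass lies outside $\Lambda$. This is clear if the carrier is a point or a line. In the remaining case, at most one $x$ satisfies $x\Lambda_C=\Lambda$, and for each other $x$ at most one $y\in\Lambda_C$ satisfies $xy\in\Lambda$. Each of these two possibilities accounts for at most a quarter of the mass.

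We choose $\Lambda_A$ to maximize the mass of the pieces whose carriers it contains. It suffices to examine the carriers that are lines, the lines through two point carriers, and one line through each point carrier. If there are no such candidates, any line will do. We discard the pieces whose carriers are not contained in $\Lambda_A$. By the preceding paragraph, their total mass is at most $2\omega_A$.

Next we merge point masses at equal strings. While four or more remain, we take four of them and move the smallest of their masses from each of the four to the spread part. Finally, we scale down the remaining point masses and the spread part so that their masses are multiples of $2^{-n-2}$. This defines $\nu_A\leq\pi_A$, and the mass lost is

$$\kappa_A=\|\pi_A\|_1-\|\nu_A\|_1\leq 2\omega_A+2^{-n}. \tag{17}$$

Each line is stored as two of its points, and each new point is a product of earlier ones. All points therefore fit in one straight-line program of polynomial size, and the procedure takes polynomial time. Its output is $\Phi=1+\sum_A n_A\kappa_A$.

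**Theorem 13** *For an acyclic PCFG in Chomsky normal form, $1+H_s(p_G)$ can be approximated within a factor $\mathcal{O}(\|\mathcal{G}\|^3)$ in deterministic polynomial time.*

*Proof.* Lemma 12 and (17) give $\Phi\leq 4n\,(1+H_s(p_G))$.

For the other direction we mark nodes of $D$, bottom-up and at random. A node with label $A$ and yield $w$, all of whose nonterminal children are marked, is marked with probability $\nu_A(w)/\pi_A(w)$. No other nodes are marked. By induction, a node labeled $A$ is marked and has yield $w$ with probability $\nu_A(w)$. It is unmarked while all its nonterminal children are marked with probability $\kappa_A$.

Every unmarked nonterminal node lies on the path from the root to a node of the latter kind, and a path has at most $n$ nonterminal nodes. The expected number of unmarked nonterminal nodes is thus at most $n(\Phi-1)$.

We describe $W$ top-down, using one bit at each visited node to say whether it is marked. At an unmarked node we give the rule and visit the nonterminal children. At a marked node we give the index of its yield among the strings of length at most $2^n$ on $\Lambda_A$. There are at most $2^{n+2}+1$ such strings, since the $j$-th power of a non-trivial group element has length at least $|j|$. The expected number of visited nodes is at most $2n\Phi$, and so

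$$H_s(p_G)\leq 2n\Phi\,(n+4+\log|R|).\qquad∎$$

## 8 Discussion

Ambiguity does not prevent us from deciding whether the sentential entropy of a PCFG is finite, or from approximating its value. It does raise the cost of approximation, from that of solving a linear system to PSPACE-hardness. This happens even when all derivation trees have the same shape and the automaton used for comparison has one state. As observed in [20], the best of several automata for a given grammar can be selected by cross-entropy alone. Our results show that it is far harder to determine how much information the selected automaton loses.

Three cases remain open. First, we have not removed the random tape from Theorem 11, so the upper and lower bounds match exactly only for grammars with unique skeletons. Second, the grammars of Section 5 are not linear, and we do not know whether PSPACE-hardness holds for linear grammars or for finite automata. Third, we do not know whether Theorem 13 extends to recursive grammars, or how far its factor can be reduced.
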